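\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\gt}{\llbracket p\rrbracket^*}
\newcommand{\aud}{\llbracket p\rrbracket^A}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\FC}{\mathrm{FC}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\one}{\mathbf{1}}

\title{Label-Optimal Uncertainty Quantification for Neurosymbolic Programs\\ via Audited Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conformal semantics turns a program that calls machine learning models into one that returns a set containing the true output with probability at least $1-\epsilon$. Ramalingam, Park and Bastani proved this guarantee for terminating programs, given the ground truth of every calibration run. Their theorem does not bound the size of the sets, and their rule for loops can need exponentially many calibration runs. Later methods calibrate whole runs at once, but must still establish the ground truth of most of them. We obtain the same coverage for arbitrary programs from \emph{audits}, which are randomized spot checks of single runs. Our main theorem shows that audits are optimal for every program over finite-precision data and every data distribution. Given any distribution-free valid semantics that uses $L$ labels, however adaptively, there is an audited semantics that uses $O_\eta(L\log(1/\delta))$ labels, has error bound $(1+O(\eta))\epsilon$, and with probability $1-\delta$ returns sets whose expected size on every input is at most $1+O(\eta)$ times as large. We also characterize the label cost of calibration by a quantity defined on a single run. For a majority loop with $T$ noisy model calls, audits need $O(1/\epsilon)$ labels, whereas whole-run calibration needs $\Omega(T/\epsilon)$ and the original loop rule needs $2^{\Omega(T)}/\epsilon$.
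\end{abstract}

\section{Introduction}

Neurosymbolic programs compute with the predictions of machine learning models, so their outputs can be wrong. Ramalingam, Park and Bastani~\cite{rpb} address this problem by combining conformal prediction with abstract interpretation. Each model returns a set of labels, and these sets are propagated through the program. Their main result~\cite[Theorems 4.1 and 5.1]{rpb} is that, for a terminating imperative program, the final set contains the true output with probability at least $1-\epsilon$.

That result assumes that the ground truth of every calibration run is available. It also divides $\epsilon$ among the model calls, giving at most $\epsilon2^{-k}$ to the $k$th iteration of a loop. Quasar~\cite{quasar} and PASC~\cite{pasc} avoid the division by calibrating one threshold for the whole run. Yu et al.~\cite{yu} show, in a related setting, that some labels can be skipped without changing the threshold. These methods still have to verify most calibration runs, and one run may depend on thousands of labels. We ask for three properties at once:
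\begin{itemize}
\item \textbf{Correctness:} Coverage should hold for every program and every data distribution.
\item \textbf{Precision:} The sets should be essentially as small as those of any other correct method.
\item \textbf{Label efficiency:} This precision should cost at most a constant factor more labels than the other method uses.
\end{itemize}

Our strategy is to give up on verifying calibration runs. An \emph{audit} requests a few labels of one run. If the true output lies outside a candidate set, it must notice with probability at least $\rho$. Conformal prediction at level $\rho\epsilon$, applied to the outcomes of the audits, then gives coverage $1-\epsilon$. This step is elementary.

Our main result is the converse: no other strategy does substantially better. A competing method might interleave its requests across runs, accumulate weak evidence from many of them, and be tailored to the data distribution. We show that it can always be matched by auditing each run independently. The proof constructs the audit from the Lagrange multipliers of a convex program, which describes the most harmful change in the labels that is hard to detect. Our contributions are:
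\begin{itemize}
\item A coverage theorem with the conclusion of~\cite[Theorems 4.1 and 5.1]{rpb} that needs no fully labeled runs, no termination or ascending chain assumption, and no division of $\epsilon$ (Section~\ref{sec:framework}).
\item A proof that audited semantics match every valid semantics on every distribution, and a resulting characterization of the label cost of calibration (Section~\ref{sec:optimal}). The constants do not depend on the program, the number of model calls, the distribution or $\epsilon$.
\item Explicit audits that are optimal for every program with sufficiently accurate components, and an unbounded saving over whole-run calibration with noisy components (Section~\ref{sec:applications}).
\end{itemize}

\section{Motivating Example}
\label{sec:example}

\paragraph{Example program.}
An analyst wants to know whether a crossing is occupied in most frames of a video $x$. The video has an odd number $T$ of frames, and $\widehat f(x,k)\in\{0,1\}$ classifies frame $k$:
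\[
k:=0;\ v:=0;\ \textbf{while }k<T\textbf{ do }v:=v+\widehat f(x,k);\ k:=k+1\textbf{ od};\ o:=(v>T/2).
\]
Suppose the predicted vote is always decisive, so that at least $T/4$ predictions must change to reverse it. Suppose also that the classifier errs on more than $T/8$ frames with probability at most $\epsilon/8$. Its errors may be arbitrarily correlated. We would like to return the predicted answer alone. Coverage must hold even if the supposition about the classifier is false, so this answer has to be justified by calibration data.

\paragraph{Existing conformal semantics.}
A conformal predictor is uninformative when its error bound is below $1/(n+1)$, where $n$ is the number of calibration examples. The loop rule of~\cite{rpb} therefore says nothing about frames after the first $\log_2(\epsilon(n+1))$. Calibrating whole runs needs only about $1/\epsilon$ videos, but verifying a majority takes more than $T/2$ labels per video.

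\paragraph{Auditing.}
Instead, label random frames of a calibration video and keep a tally, as in a sequential test. Add $5$ for a wrong prediction and subtract $1$ for a correct one. Pass the video if the tally reaches $-6$ within $\lceil192/\epsilon\rceil$ steps, and otherwise raise an alarm. If the predicted answer is wrong, an alarm occurs with probability at least $1/2$. Under our suppositions, alarms are rare and the expected number of labels is at most $49$, whatever $T$ is. We return the predicted answer if fewer than about $\epsilon n/2$ videos raise an alarm. Section~\ref{sec:majority} gives the precise comparison.

\section{Background}
\label{sec:background}

\paragraph{Abstract interpretation.}
Given a program with nondeterministic choices, a sound abstract interpreter~\cite{cousot} computes an abstract value whose concretization contains every possible output. This is the only property we use. In particular, the interpreter may use widening.

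\paragraph{Conformal prediction.}
We use scores for which larger values are less plausible. Let $S_1,\dots,S_{n+1}\in[-\infty,\infty]$ be exchangeable and let $0\le m\le n$. Let $\widehat\tau$ be the $m$th largest of $S_1,\dots,S_n$, with $\widehat\tau=\infty$ if $m=0$. Split conformal prediction~\cite{vovk} rests on the inequality
\begin{equation}
\label{eq:rank}
\PP[S_{n+1}>\widehat\tau]\le m/(n+1).
\end{equation}

\paragraph{Standard inequalities.}
Let $R$ be a sum of independent Bernoulli variables, $\mu>0$ and $\eta\in(0,1)$. The multiplicative Chernoff bounds give
\begin{equation}
\label{eq:chernoff}
\begin{aligned}
\E R\le(1-\eta)\mu&\ \Longrightarrow\ \PP[R\ge(1-\eta/2)\mu]\le e^{-\eta^2\mu/8},\\
\E R\ge\mu&\ \Longrightarrow\ \PP[R\le(1-\eta/2)\mu]\le e^{-\eta^2\mu/8}.
\end{aligned}
\end{equation}
We write $\mathrm{KL}$ for relative entropy with natural logarithms. Pinsker's inequality says that $|P(E)-Q(E)|\le\sqrt{\mathrm{KL}(P\|Q)/2}$ for every event $E$.

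\section{Framework for Audited Semantics}
\label{sec:framework}

We define audits (Section~\ref{sec:problem}), give two ways to construct them (Sections~\ref{sec:direct} and~\ref{sec:compositional}), and then state the coverage theorem (Section~\ref{sec:full}).

\subsection{Problem Formulation}
\label{sec:problem}

\paragraph{Programs.}
Let $p$ be a program with assignments, calls to machine learning components, sequencing, conditionals and while loops. A \emph{query} is a component together with an argument. For an input $x\in\mathcal X$, let $J_x$ be the set of queries that $p$ might issue. A \emph{labeling} $y=(y_j)_{j\in J_x}$ gives the true answer to each query, and $\Omega_x$ is the nonempty set of admissible labelings. The \emph{ground truth semantics} $\gt(x,y)\in\cO$ is the result of running $p$ with these answers. The output space $\cO$ contains a symbol for divergence. All maps are assumed measurable.

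An \emph{example} is a random pair $(X,Y)$ with $Y\in\Omega_X$. As is usual in conformal prediction, $Y$ need not be a function of $X$.

\paragraph{Conformal semantics.}
Inputs are free to inspect, and each calibration label $y_j$ costs one unit.

\begin{definition}
\label{def:semantics}
A \emph{conformal semantics} $\Pi$ is a randomized procedure that sees the inputs of a fixed finite number of calibration examples, adaptively requests some of their labels, and returns a set $\Pi(x)\subseteq\cO$ for every input $x$. It is \emph{$\epsilon$-valid} if
\begin{equation}
\label{eq:coverage}
\PP[\gt(X,Y)\in\Pi(X)]\ge1-\epsilon
\end{equation}
whenever the calibration examples and $(X,Y)$ are i.i.d., whatever their distribution.
\end{definition}

Throughout, $\epsilon\in(0,1)$. The semantics of~\cite{rpb} are the case in which every label on every calibration run is requested.

\paragraph{Audits.}
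A \emph{candidate family} consists of sets $C_\tau(x)\subseteq\cO$ for $\tau\in[-\infty,\infty]$, with $C_\infty(x)=\cO$.

\begin{definition}
\label{def:audit}
An \emph{audit} is a randomized algorithm that is given $x$, adaptively requests labels of $y$, and returns a score $S\in[-\infty,\infty]$. It has \emph{sensitivity} $\rho\in(0,1]$ for a candidate family if, for all $x$, all $y\in\Omega_x$ and all $\tau$,
\[
\gt(x,y)\notin C_\tau(x)\quad\Longrightarrow\quad\PP[S>\tau]\ge\rho.
\]
\end{definition}

The probability is over the audit's coins alone, so sensitivity does not involve the data distribution. We allow the family to depend on a random \emph{seed} $u$, drawn independently for each example and visible to the audit. The implication must then hold for every $u$.

A \emph{target} is a single set-valued map $C$. We identify it with the family $C_\tau=C$ for all $\tau<\infty$. An audit for a target returns either $\infty$, which we call an \emph{alarm}, or $-\infty$.

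\subsection{Direct Audits}
\label{sec:direct}

The simplest audit runs $p$ on the true labels. For a family $C_\tau(x)=\{o:s(x,o)\le\tau\}$ defined by a score $s$ on outputs, it returns $S=s(x,\gt(x,y))$. It has sensitivity $1$, and it recovers whole-run calibration. Returning $\infty$ never reduces sensitivity, so the audit may do so after a time limit. This is why calibration runs need not terminate.

\subsection{Compositional Audits}
\label{sec:compositional}

Suppose instead that each component has a score $s(x,j,y_j)$. Choose weights $w_j(x)\ge0$. For $\tau<\infty$, let
\[
C^w_\tau(x)=\Big\{\gt(x,y)\ :\ y\in\Omega_x,\ \sum_{j\text{ issued on }(x,y)}w_j(x)\,\one[s(x,j,y_j)>\tau]<1\Big\}.
\]
When all weights are $1$, every call must stay within its prediction set, as in~\cite{rpb}. Smaller weights let some calls leave their sets.

To overapproximate $C^w_\tau(x)$, make the calls nondeterministic and add a counter. The counter grows by $w_j(x)$ when query $j$ is first issued, if the answer has score above $\tau$. Then apply abstract interpretation, discarding states whose counter reaches $1$. The divergence symbol is included unless the analysis excludes it.

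\begin{lemma}
\label{lem:compositional}
\begin{enumerate}
\item[(a)] Suppose $\sum_jw_j(x)\le F$ for all $x$, where $F\ge1$. Select at most one query, choosing $j$ with probability $w_j(x)/F$. Return $s(x,j,y_j)$, or $-\infty$ if no query is selected. This audit has sensitivity $1/F$ for $C^w$.
\item[(b)] Suppose $p$ has finitely many modules, each with a candidate family and an audit of sensitivity $\rho$. Suppose $\gt(x,y)\in C_\tau(x)$ whenever every module's true result lies in its own set at level $\tau$. Then the maximum of the modules' scores has sensitivity $\rho$ for $C_\tau$.
\end{enumerate}
\end{lemma}

Thus audits can be designed separately for each module, and composing them loses no sensitivity.

\subsection{Full Audited Semantics}
\label{sec:full}

Fix a candidate family and an audit of sensitivity $\rho$. Run the audit independently on $n$ calibration examples. Let $\widehat\tau$ be the $m$th largest score, where $m=\lfloor\rho\epsilon(n+1)\rfloor$ and $\widehat\tau=\infty$ if $m=0$. The \emph{audited semantics} is
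\[
\aud_\epsilon(x)=C_{\widehat\tau}(x).
\]
Lemma~\ref{lem:compositional} and the following theorem are proved in Appendix~\ref{app:coverage}.

\begin{theorem}
\label{thm:coverage}
Let $p$ be any program, terminating or not.
\begin{enumerate}
\item[(a)] The semantics $\aud_\epsilon$ is $\epsilon$-valid, as is every overapproximation of it. Exchangeability of the examples suffices for~\eqref{eq:coverage}.
\item[(b)] Let $\eta\in(0,1)$ and $\delta\in(0,1/2]$. Suppose the examples are i.i.d., $\PP[S>\tau_0]\le(1-\eta)\rho\epsilon$, and $n\ge8\ln(1/\delta)/(\eta^2\rho\epsilon)$. Then $\widehat\tau\le\tau_0$ with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

The least $n$ allowed in (b) is at most $10\ln(1/\delta)/(\eta^2\rho\epsilon)$.

\section{Optimality for General Programs}
\label{sec:optimal}

We now compare audited semantics with all valid conformal semantics.

\subsection{Problem Formulation}

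From here on, data have finite precision in the following sense.

\begin{assumption}
\label{ass:finite}
The set $\mathcal X$ is countable, and $J_x$ and $\Omega_x$ are finite for each $x$.
\end{assumption}

The sizes of these sets may be unbounded as $x$ varies, and none of our constants depends on them. For a distribution $P$ of examples, $P_x$ is the law of $Y$ given $X=x$. It is chosen arbitrarily if $x$ has probability zero.

We also want to know the cost of reaching a given target $C$. Let $\cP$ be a nonempty convex set of distributions, each with $\E|J_X|<\infty$. It lists the distributions on which we want to be efficient, and it may be a single distribution. Validity is still required for all distributions.

\begin{definition}
The \emph{label complexity} $\sL(\epsilon,\beta)$ is the infimum of the numbers $L$ for which some $\epsilon$-valid $\Pi$ does the following under every $P\in\cP$. It requests at most $L$ labels in expectation, and with probability at least $1-\beta$ it satisfies $\Pi(x)\subseteq C(x)$ for all $x$.

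The \emph{audit complexity} $\sA(\alpha)$ is the infimum of the numbers $c$ for which some audit for $C$, of some sensitivity $\rho$, does the following under every $P\in\cP$. It requests at most $\rho c$ labels in expectation, and it raises an alarm with probability at most $\rho\alpha$.
\end{definition}

An empty infimum is $\infty$. The first quantity ranges over all procedures on any number of runs, and the second involves one run.

\subsection{Optimal Audits}
\label{sec:construction}

\paragraph{Challenges.}
A competing semantics $\Pi$ need not learn much about any one run. It only has to distinguish the data distribution $P$ from distributions under which its sets fail too often. An audit must detect \emph{every} labeling on which the set fails, including labelings outside the support of $P$. It must also raise alarms under $P$ at a rate of only about $\rho\epsilon$.

The usual reduction would plant the audited run among simulated ones and execute $\Pi$. One planted copy may have almost no effect on $\Pi$. Many planted copies change the distribution that $\Pi$ sees, so $\Pi$ may reject even a harmless run. We therefore use duality in place of simulation.

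\paragraph{Construction.}
Fix $x$, a loss $\ell(x,\cdot):\Omega_x\to[0,1]$, and $\theta>0$. Let $\cT_x$ be the finite set of deterministic decision trees that request at least one label and never repeat a request. We identify a leaf with the set $V\subseteq\Omega_x$ of labelings that reach it. For $t\in\cT_x$, let $c_t\ge1$ be its expected number of requests under $P_x$. For a distribution $Q$ on $\Omega_x$, let
\[
D_t(Q)=\sum_{\text{leaves }V\text{ of }t:\ P_x(V)>0}P_x(V)\ln\frac{P_x(V)}{Q(V)}.
\]
Consider the convex program
\begin{equation}
\label{eq:program}
h(x)=\max\big\{\E_{Y\sim Q}\,\ell(x,Y)\ :\ D_t(Q)\le\theta c_t\text{ for all }t\in\cT_x\big\}.
\end{equation}
It finds the largest loss that can be caused while revealing at most $\theta$ units of information per label. The feasible set is compact and contains $P_x$, so there is a maximizer $Q_x$. Let $\lambda_t\ge0$ be Lagrange multipliers for the constraints. If $y$ reaches the leaf $V$ of $t$, put
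\[
r_t(y)=P_x(V)/Q_x(V)\ \text{ if }P_x(V)>0,\qquad r_t(y)=0\ \text{ otherwise}.
\]
The audit has parameters $K,b>0$. It draws independent counts $N_t\sim\mathrm{Poisson}(K\lambda_t)$ and runs the trees with $N_t\ge1$. With the convention $0^0=1$, it computes
\begin{equation}
\label{eq:audit}
W=e^{-Kh(x)}\prod_{t\in\cT_x}r_t(y)^{N_t},\qquad\text{and raises an alarm if }W\le\frac1{e^{Kb}+1}.
\end{equation}
The optimality conditions of~\eqref{eq:program} make $W$ small in expectation on every labeling with large loss. A bound on $W+1/W-2$ then controls alarms under $P_x$, without any factor $\log(1/\epsilon)$ in the cost.

\paragraph{Guarantees.}
The following is our main result. It is proved in Appendix~\ref{app:main}.

\begin{theorem}
\label{thm:main}
Let $p$ satisfy Assumption~\ref{ass:finite}, let $P$ be any distribution of examples, and let $\epsilon<1/2$, $\eta\in(0,1/12]$ and $\delta\in(0,1/2]$. Let $\Pi$ be any $\epsilon$-valid conformal semantics that requests at most $L>0$ labels in expectation under $P$. Put $\epsilon'=\epsilon/(1-6\eta)$. Then there are a seeded target, an audit for it, and a calibration size $n\le10\ln(1/\delta)/(\eta^2\epsilon)$ with the following properties.
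\begin{enumerate}
\item[(i)] \emph{Correctness.} The semantics $\aud_{\epsilon'}$ is $\epsilon'$-valid.
\item[(ii)] \emph{Precision.} Under $P$, with probability at least $1-\delta$ over calibration,
\[
\PP_u\big[o\in\aud_{\epsilon'}(x)\big]\le\frac{\PP_P[o\in\Pi(x)]}{1-3\eta}\qquad\text{for all }x\in\mathcal X,\ o\in\cO.
\]
Here $u$ is the seed of the test input, and $\PP_P$ is over the calibration data and coins of $\Pi$.
\item[(iii)] \emph{Label efficiency.} Under $P$, the expected total number of labels requested is at most
\[
5\eta^{-5}\ln(2/\eta)\ln(1/\delta)\,L.
\]
\end{enumerate}
\end{theorem}

Summing (ii) over $o$ bounds the expected set size on every input by $(1-3\eta)^{-1}$ times that of $\Pi$. If the error bound must be exactly $\epsilon$, one can return $\cO$ with probability $6\eta$. This replaces $\delta$ by $\delta+6\eta$ in (ii).

The audit in Theorem~\ref{thm:main} is tuned to $P$, just as $\Pi$ may be, although its validity does not depend on $P$. For a fixed target, one audit serves a whole convex class of distributions. This gives the following characterization, proved in Appendix~\ref{app:char}.

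\begin{theorem}
\label{thm:char}
Let $p$ satisfy Assumption~\ref{ass:finite}, and fix a target $C$ and a class $\cP$ as above. Let $\beta\in(0,1/2]$, $\eta\in(0,1/12]$ and $\alpha=\epsilon/(1-\beta-4\eta)$. Then
\[
\frac{2\eta^4}{\ln(2/\eta)}\cdot\frac{\sA(\alpha)}{\alpha}
\ \le\ \sL(\epsilon,\beta)\ \le\
\frac{10\ln(1/\beta)}{\eta^2}\cdot\frac{\sA((1-\eta)\epsilon)}{\epsilon}.
\]
\end{theorem}

So calibration costs $\sA(\epsilon)/\epsilon$ labels, up to factors depending only on $\beta,\eta$ and a factor $1+O(\beta+\eta)$ in the argument. Appendix~\ref{app:pac} gives the analogue for PAC prediction sets, where the dependence on the confidence parameter is also tight.

\section{Applications}
\label{sec:applications}

The program~\eqref{eq:program} can be very large. In the next two settings, simple explicit audits suffice. Both propositions are proved in Appendix~\ref{app:applications}.

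\subsection{Programs with Accurate Components}

Let $\widehat y(x)\in\Omega_x$ be the predicted labeling, and let $C$ be a target with $\gt(x,\widehat y(x))\in C(x)$ for all $x$. The \emph{fractional certificate complexity} of $C$ at $x$ (compare~\cite{aaronson,gss}) is
\[
\FC(x)=\min\Big\{\sum_jw_j\ :\ w\ge0,\ \sum_{j:\,y_j\ne\widehat y_j(x)}w_j\ge1\text{ whenever }\gt(x,y)\notin C(x)\Big\}.
\]
Let $w(x)$ attain the minimum. Fix an input distribution with $\E|J_X|<\infty$ and a number $\alpha_0\ge0$. Let $\cP$ consist of the distributions with this input marginal for which $\E\sum_jw_j(X)\one[Y_j\ne\widehat y_j(X)]\le\alpha_0$.

\begin{proposition}
\label{prop:fc}
Suppose $\FC(x)\le F$ for all $x$, where $F\ge1$. For every $\alpha\ge\alpha_0$,
\[
\E\,\FC(X)-\alpha F\ \le\ \sA(\alpha)\ \le\ \E\,\FC(X).
\]
The upper bound is attained by an audit that requests at most one label per run.
\end{proposition}

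For instance, suppose $\FC(x)=F$ for all $x$, $\alpha_0=\epsilon/2$ and $\epsilon\le1/8$. Theorem~\ref{thm:char} then gives $\sL(\epsilon,1/4)=\Theta(F/\epsilon)$. For the exact parity of $T$ binary labels, $F=T$, so no method improves on whole-run calibration by more than a constant factor. For their sum to within $\pm d$, we have $F=T/(d+1)$, provided that each of the two labels is predicted more than $d$ times.

\subsection{A Loop with Noisy Components}
\label{sec:majority}

We return to the program and suppositions of Section~\ref{sec:example}, with $\Omega_x=\{0,1\}^T$. A semantics \emph{succeeds} if it returns exactly the predicted answer on every input.

\begin{proposition}
\label{prop:majority}
\begin{enumerate}
\item[(a)] For $\delta\le1/2$, an $\epsilon$-valid audited semantics succeeds with probability at least $1-\delta$ and requests at most $49\lceil64\ln(1/\delta)/\epsilon\rceil$ labels in expectation.
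\item[(b)] Consider split conformal prediction at level $\epsilon$, with any score on runs such that a score of at most $\tau$ implies $\gt(x,y)\in C_\tau(x)$. A procedure that determines its threshold with certainty requests at least $(1/\epsilon-1)(T+1)/2$ labels whenever it succeeds.
\item[(c)] Consider calibrating iteration $k$ by split conformal prediction at level $\epsilon_k$ on $n$ examples, where $\sum_k\epsilon_k\le\epsilon$, and propagating the sets. Success requires $n+1\ge(T+1)/(2\epsilon)$. If $\epsilon_k\le\epsilon2^{-k}$, it requires $n+1\ge2^{(T+1)/2}/\epsilon$.
\end{enumerate}
\end{proposition}

Table~\ref{tab:compare} summarizes these bounds. The full semantics of~\cite{rpb}, which also calibrates intermediate values, labels every frame of at least $1/\epsilon-1$ videos when it succeeds. It therefore obeys the bound in the third row.

\begin{table}[h]
\centering
\begin{tabular}{ll}
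\toprule
\textbf{Calibration method}&\textbf{Labels needed to succeed}\\
\midrule
Loop rule of~\cite{rpb}&$2^{\Omega(T)}/\epsilon$\\
Any division of $\epsilon$ among the iterations&$\Omega(T^2/\epsilon)$\\
Whole runs~\cite{quasar,pasc}, even with exact threshold recovery as in~\cite{yu}&$\Omega(T/\epsilon)$\\
Audited semantics&$O(1/\epsilon)$\\
\bottomrule
\end{tabular}
\caption{Label costs for the majority loop, for $\epsilon\le1/2$ and a constant probability of success.}
\label{tab:compare}
\end{table}

\section{Related work}

\paragraph{Conformal prediction for programs.}
The problem and the use of abstract interpretation are due to Ramalingam, Park and Bastani~\cite{rpb}. Calibrating one threshold for a whole run appears in KnowNo~\cite{knowno}, Quasar~\cite{quasar} and PASC~\cite{pasc}, and corresponds to $\rho=1$ in Theorem~\ref{thm:coverage}. Calafiore~\cite{calafiore} and Li~\cite{li} study how to combine guarantees for separate stages. To our knowledge, none of these works bounds precision and label cost against all valid methods.

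\paragraph{Calibration with few labels.}
Xu, Karampatziakis and Mineiro~\cite{xu} choose which examples to label, whereas audits choose labels within an example. Yu et al.~\cite{yu} acquire verdicts within a calibration sample so as to recover the fully verified threshold exactly. Audits give up exact recovery, and Proposition~\ref{prop:majority} shows that this can save an unbounded factor. Sampling one observation from each group, as in Lemma~\ref{lem:compositional}(a), is used by Dunn, Wasserman and Ramdas~\cite{dunn}.

\paragraph{Query complexity.}
Access to samples through individual coordinates is the huge object model of Goldreich and Ron~\cite{gr}. Their Theorem~1.4 tests a distribution by testing each sample, which parallels the upper bound in Theorem~\ref{thm:char}. When $\cP$ is a point mass, an audit is essentially a randomized certificate in the sense of Aaronson~\cite{aaronson}. Proposition~\ref{prop:fc} adapts the known link between these certificates and their linear program~\cite{aaronson,gss}.

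The closest results to our converse are by Bassilakis et al.~\cite{many} and Ben-David and Blais~\cite{bb}. They show that many samples do not help to distinguish the \emph{hardest} pair of distributions on the two sides of a Boolean function. For other pairs, many samples can help a great deal~\cite{many}. Our theorems hold for \emph{every} distribution $P$, because validity constrains a semantics on all alternatives to $P$. They also preserve a small error probability up to a factor arbitrarily close to $1$.

\paragraph{Sequential testing.}
Lower bounds through information per observation go back to Chernoff~\cite{chernoff}, and Lemma~\ref{lem:kl} is a standard argument of this kind. Deriving a test from the optimality conditions of a least favorable distribution is central to safe testing~\cite{safe}. Our new step is Lemma~\ref{lem:dual}, which turns the multipliers into a test on a single run that detects every bad labeling.

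\section{Conclusion}

Coverage for neurosymbolic programs does not require the ground truth of calibration runs. Independent spot checks suffice, and they match every valid semantics in precision and, up to a constant factor, in label cost. Our results count labels, and we do not claim that the optimal audit can be computed efficiently in general. We have not optimized the dependence on $\eta$ or run experiments. Natural next steps are to solve~\eqref{eq:program} efficiently for structured classes of programs and to remove Assumption~\ref{ass:finite} from the optimality results.

\begin{thebibliography}{99}
\small
\bibitem{aaronson} S. Aaronson. Quantum certificate complexity. \emph{J. Comput. Syst. Sci.} 74, 2008.
\bibitem{many} A. Bassilakis, A. Drucker, M. G\"o\"os, L. Hu, W. Ma and L.-Y. Tan. The power of many samples in query complexity. arXiv:2002.10654, 2020.
\bibitem{bb} S. Ben-David and E. Blais. A new minimax theorem for randomized algorithms. \emph{FOCS}, 2020.
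\bibitem{calafiore} G. C. Calafiore. Conformal prediction and scenario optimization bridge: Discarded constraints and modular risk allocation. arXiv:2603.19396, 2026.
\bibitem{chernoff} H. Chernoff. Sequential design of experiments. \emph{Ann. Math. Statist.} 30, 1959.
\bibitem{cousot} P. Cousot and R. Cousot. Abstract interpretation: A unified lattice model for static analysis of programs by construction or approximation of fixpoints. \emph{POPL}, 1977.
\bibitem{dunn} R. Dunn, L. Wasserman and A. Ramdas. Distribution-free prediction sets for two-layer hierarchical models. \emph{J. Amer. Statist. Assoc.} 118, 2023.
\bibitem{fan} K. Fan. Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA} 39, 1953.
\bibitem{gss} J. Gilmer, M. Saks and S. Srinivasan. Composition limits and separating examples for some Boolean function complexity measures. \emph{Combinatorica} 36, 2016.
\bibitem{gr} O. Goldreich and D. Ron. Testing distributions of huge objects. arXiv:2212.12802, 2022.
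\bibitem{safe} P. Gr\"unwald, R. de Heide and W. Koolen. Safe testing. \emph{J. R. Stat. Soc. B} 86, 2024.
\bibitem{pasc} V. Kotte. PASC: Pipeline-aware conformal prediction with joint coverage guarantees for multi-stage NLP and LLM pipelines. arXiv:2605.18812, 2026.
\bibitem{li} Z. Li. Post-hoc trajectory-risk certification for modular LLM-based security agents. arXiv:2608.05199, 2026.
\bibitem{luenberger} D. G. Luenberger. \emph{Optimization by Vector Space Methods}. Wiley, 1969.
\bibitem{quasar} S. Mell, B. Zhang, D. Mell, S. Li, R. Ramalingam, N. Yu, S. Zdancewic and O. Bastani. Quasar: A programming language specialized for LLM code actions. arXiv:2506.12202, 2025.
\bibitem{rpb} R. Ramalingam, S. Park and O. Bastani. Uncertainty quantification for neurosymbolic programs via compositional conformal prediction. arXiv:2405.15912, 2024.
\bibitem{knowno} A. Z. Ren et al. Robots that ask for help: Uncertainty alignment for large language model planners. \emph{CoRL}, 2023.
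\bibitem{vovk} V. Vovk, A. Gammerman and G. Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.
\bibitem{xu} Z. Xu, N. Karampatziakis and P. Mineiro. Active, anytime-valid risk controlling prediction sets. arXiv:2406.10490, 2024.
\bibitem{yu} Z. Yu, Y. Gu, V. Partovi Nia and M. Asgharian. Conformal prediction under partial verification. arXiv:2610.10829, 2026.
\end{thebibliography}

\appendix

\section{Theoretical Guarantees}

\subsection{Proofs of Lemma~\ref{lem:compositional} and Theorem~\ref{thm:coverage}}
\label{app:coverage}

\begin{proof}[Proof of Lemma~\ref{lem:compositional}]
(a) If $\gt(x,y)\notin C^w_\tau(x)$, then the queries with $s(x,j,y_j)>\tau$ have total weight at least $1$. One of them is selected with probability at least $1/F$.

(b) If $\gt(x,y)\notin C_\tau(x)$, then some module's true result lies outside its set at level $\tau$. That module's score exceeds $\tau$ with probability at least $\rho$, and hence so does the maximum.
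\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coverage}]
(a) For the analysis only, run the audit on the test example with fresh coins, obtaining $S_{n+1}$. The $n+1$ scores are exchangeable. Condition on the calibration scores, the test example and its seed. If the true output is outside $C_{\widehat\tau}(X)$, then $S_{n+1}>\widehat\tau$ with conditional probability at least $\rho$. By~\eqref{eq:rank},
\[
\rho\,\PP[\gt(X,Y)\notin C_{\widehat\tau}(X)]\le\PP[S_{n+1}>\widehat\tau]\le\frac m{n+1}\le\rho\epsilon.
\]
Enlarging the set can only increase coverage.

(b) Let $\mu=\rho\epsilon n$. Then $\mu\ge8\ln2/\eta^2\ge2/\eta$, so $m>\mu-1\ge(1-\eta/2)\mu$. The number $R$ of scores above $\tau_0$ has mean at most $(1-\eta)\mu$, and $\widehat\tau>\tau_0$ implies $R\ge m$. By~\eqref{eq:chernoff}, this has probability at most $e^{-\eta^2\mu/8}\le\delta$.
\end{proof}

\subsection{Two Lemmas on the Convex Program}

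The first lemma shows that $h(x)$ controls both the cost and the alarm rate of the audit~\eqref{eq:audit}. For $g\ge0$ and $b>0$, define
\[
\psi(g,b)=\min\Big\{1,\frac{e^{Kg}-1}{e^{Kb}-1}\Big\}.
\]

\begin{lemma}
\label{lem:dual}
Fix $x$, $\ell$ and $\theta$. Multipliers $\lambda_t$ for~\eqref{eq:program} exist. There is a function $g\ge0$ on the support of $P_x$, with $\E_{P_x}g\le h(x)$, such that for all $K,b>0$ the audit~\eqref{eq:audit} has these properties:
\begin{enumerate}
\item[(a)] It requests at most $Kh(x)/\theta$ labels in expectation under $P_x$.
\item[(b)] For every $y\in\Omega_x$, it raises an alarm with probability at least $1-2e^{-K(\ell(x,y)-b)}$.
\item[(c)] For every $y$ in the support of $P_x$, it raises an alarm with probability at most $\psi(g(y),b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $h=h(x)$ and $\ell(y)=\ell(x,y)$.

\emph{Multipliers.} Let $\mathcal D$ be the convex set of distributions on $\Omega_x$ that are positive on the support of $P_x$. Every $D_t$ is finite and convex on $\mathcal D$. Every feasible point lies in $\mathcal D$, by the constraint for the tree that requests all labels. (If $J_x$ is empty, then $\Omega_x$ is a single point and this is immediate.) The point $P_x$ is strictly feasible, since $D_t(P_x)=0<\theta c_t$.

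We use the Lagrange multiplier theorem~\cite[\S8.3]{luenberger}. It applies to a concave objective on a convex set, with finitely many convex constraints and a strictly feasible point. It gives nonnegative multipliers for which a constrained maximizer also maximizes the Lagrangian on the whole set, with the same value. So there are $\lambda_t\ge0$ such that
\[
\Lambda(Q)=\E_Q\ell-\sum_t\lambda_t\big(D_t(Q)-\theta c_t\big)
\quad\text{satisfies}\quad
\Lambda(Q)\le\Lambda(Q_x)=h\quad\text{for all }Q\in\mathcal D.
\]

\emph{Cost.} Taking $Q=P_x$ and using $\ell\ge0$ gives $\theta\sum_t\lambda_tc_t\le h$. Tree $t$ is run with probability at most $K\lambda_t$, independently of the labeling. This proves (a).

\emph{Detection.} Fix any $y\in\Omega_x$, and let $\delta_y$ be the point mass at $y$. For $0\le a<1$, the distribution $Q^a=(1-a)Q_x+a\delta_y$ lies in $\mathcal D$. At $a=0$, the derivative of $\E_{Q^a}\ell$ is $\ell(y)-h$. The derivative of $D_t(Q^a)$ is
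\[
-\sum_{V:\,P_x(V)>0}P_x(V)\,\frac{\one[y\in V]-Q_x(V)}{Q_x(V)}=1-r_t(y).
\]
Since $\Lambda(Q^a)$ is largest at $a=0$, we obtain
\begin{equation}
\label{eq:z}
z(y):=h+\sum_t\lambda_t\big(1-r_t(y)\big)\ \ge\ \ell(y)\ \ge\ 0.
\end{equation}
A Poisson variable $N$ of mean $\nu$ satisfies $\E r^N=e^{\nu(r-1)}$ for all $r\ge0$. Hence
\begin{equation}
\label{eq:W}
\E[W\mid y]=e^{-Kz(y)}\le e^{-K\ell(y)}\le1.
\end{equation}
By Markov's inequality, the probability of no alarm is at most $(e^{Kb}+1)e^{-K\ell(y)}\le2e^{-K(\ell(y)-b)}$. This proves (b).

\emph{Alarms under $P_x$.} For $y$ in the support of $P_x$, every $r_t(y)$ is positive. Define
\[
g(y)=h+\sum_t\lambda_t\Big(\frac1{r_t(y)}-1\Big).
\]
Since $1/r-1\ge1-r$ for $r>0$, inequality~\eqref{eq:z} gives $g(y)\ge z(y)\ge0$. Also,
\[
\E_{P_x}[1/r_t]=\sum_{V:\,P_x(V)>0}Q_x(V)\le1,
\]
so $\E_{P_x}g\le h$. The Poisson identity gives $\E[1/W\mid y]=e^{Kg(y)}$. Together with~\eqref{eq:W}, this yields
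\[
\E[W+1/W-2\mid y]\le e^{Kg(y)}-1.
\]
The variable $W+1/W-2$ is nonnegative, and it is at least $e^{Kb}-1$ when an alarm is raised. Markov's inequality proves (c).
\end{proof}

Now let $Q$ be the distribution of examples that has the same input marginal as $P$ and has the maximizers $Q_x$ as its conditional laws. Put
\[
H=\E_P\,h(X)=\E_Q\,\ell(X,Y).
\]
The second lemma shows that few labels cannot distinguish $P$ from $Q$. The \emph{view} of a conformal semantics consists of its calibration inputs, its coins, and its transcript of requests and answers. Its output is a function of its view.

\begin{lemma}
\label{lem:kl}
If $\Pi$ requests at most $L$ labels in expectation under $P$, then
\[
\mathrm{KL}(\text{view under }P\ \|\ \text{view under }Q)\le\theta L.
\]
\end{lemma}

\begin{proof}
The inputs $x_i$ and the coins have the same law under $P$ and $Q$, so we condition on them. The procedure is then deterministic, and we may assume that it never repeats a request. A transcript determines the set $V_i\subseteq\Omega_{x_i}$ of labelings consistent with the answers on example $i$. That transcript occurs exactly when $Y_i\in V_i$ for all $i$. The labelings are independent, so the conditional relative entropy is
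\[
\sum_i\E_P\ln\frac{P_{x_i}(V_i)}{Q_{x_i}(V_i)}.
\]
Fix $i$, and condition further on the labelings of all other examples. The requests to example $i$ now follow a deterministic tree $t$. The set $V_i$ is the leaf that $Y_i$ reaches, and $Y_i$ still has law $P_{x_i}$. If $t$ makes no request, the $i$th term is zero. Otherwise, it equals $D_t(Q_{x_i})\le\theta c_t$. In both cases it is at most $\theta$ times the conditional expected number of requests to example $i$. Taking expectations and summing over $i$ proves the claim.
\end{proof}

Define $\varphi(x,o)=\PP_P[o\notin\Pi(x)]$, and take $\theta=2\eta^2/L$. Lemma~\ref{lem:kl} and Pinsker's inequality give $\PP_Q[o\notin\Pi(x)]\ge(\varphi(x,o)-\eta)_+$ for every $x$ and $o$. The test example is independent of the view. So if $\Pi$ is $\epsilon$-valid, its guarantee under $Q$ implies
\begin{equation}
\label{eq:transfer}
\E_Q\big(\varphi(X,\gt(X,Y))-\eta\big)_+\le\epsilon\qquad\text{when }\theta=2\eta^2/L.
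\end{equation}
This holds whichever loss $\ell$ was used to define $Q$.

In the rest of the appendix, except in Appendix~\ref{app:applications}, we have $\eta\le1/12$ and take
\[
K=\eta^{-1}\ln(2/\eta),\qquad\text{so that}\qquad e^{-K\eta}=\eta/2\quad\text{and}\quad1/K\le\eta.
\]

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Take $\theta=2\eta^2/L$ and $\ell(x,y)=(\varphi(x,\gt(x,y))-\eta)_+$. Then~\eqref{eq:transfer} says that $H\le\epsilon$. Let the seed $u$ be uniform on $[3\eta,1]$, and use the target
\[
C(x,u)=\{o\in\cO:\varphi(x,o)<u\}.
\]
Use the audit~\eqref{eq:audit} with $b=u-2\eta$. Put $\rho=1-\eta$ and $n=\lceil8\ln(1/\delta)/(\eta^2\rho\epsilon')\rceil$. Since $\rho\epsilon'\ge\epsilon$, we have $n\le10\ln(1/\delta)/(\eta^2\epsilon)$. Note also that $\epsilon'\le2\epsilon<1$.

\paragraph{Correctness.}
If $\gt(x,y)\notin C(x,u)$, then $\ell(x,y)\ge u-\eta=b+\eta$. By Lemma~\ref{lem:dual}(b), an alarm occurs with probability at least $1-2e^{-K\eta}=\rho$. So the audit has sensitivity $\rho$, and Theorem~\ref{thm:coverage}(a) gives (i).

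\paragraph{Precision.}
For $b\ge\eta$ we have $e^{Kb}-1\ge(1-\eta/2)e^{Kb}$. Hence, for every $g\ge0$,
\begin{align*}
\int_\eta^\infty\psi(g,b)\,db
&\le(g-\eta)_++\frac{e^{Kg}-1}{1-\eta/2}\int_{g}^\infty e^{-Kb}\,db\\
&=(g-\eta)_++\frac{1-e^{-Kg}}{K(1-\eta/2)}
\ \le\ (g-\eta)_++\frac{\min\{g,\eta\}}{1-\eta/2}
\ \le\ \frac g{1-\eta/2}.
\end{align*}
The parameter $b$ is uniform on $[\eta,1-2\eta]$ and independent of the example. By Lemma~\ref{lem:dual}(c), the probability of an alarm under $P$ is at most
\[
\frac H{(1-3\eta)(1-\eta/2)}\le\frac{(1-\eta)^2\epsilon}{1-6\eta}=(1-\eta)\rho\epsilon'.
\]
Here we used $(1-3\eta)(1-\eta/2)(1-\eta)^2\ge1-6\eta$. By Theorem~\ref{thm:coverage}(b) with $\tau_0=0$, with probability at least $1-\delta$ the audited semantics returns $C(x,u)$ for all $x$ and $u$. Finally,
\[
\PP_u[o\in C(x,u)]=\PP_u[u>\varphi(x,o)]\le\frac{1-\varphi(x,o)}{1-3\eta},
\]
which is (ii).

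\paragraph{Label efficiency.}
By Lemma~\ref{lem:dual}(a), the expected number of labels is at most
\[
n\cdot\frac{KH}\theta\le\frac{10\ln(1/\delta)}{\eta^2\epsilon}\cdot\frac{\ln(2/\eta)}\eta\cdot\frac{\epsilon L}{2\eta^2}=5\eta^{-5}\ln(2/\eta)\ln(1/\delta)\,L.
\]
This is (iii). \qed

\subsection{Proof of Theorem~\ref{thm:char}}
\label{app:char}

Here and in Appendix~\ref{app:pac}, the loss is $\ell(x,y)=\one[\gt(x,y)\notin C(x)]$. We write $H(P)$ to show the dependence of $H$ on $P$. We first pass from one audit for each distribution to one audit for the class.

\begin{lemma}
\label{lem:minimax}
Fix $\theta,\alpha>0$. If $H(P)\le(1-\eta)^3\alpha$ for all $P\in\cP$, then $\sA(\alpha)\le K\alpha/(\eta\theta)$.
\end{lemma}

\begin{proof}
Let $\mathcal M$ be the set of audits for $C$ with sensitivity $\rho=1-\eta$ that never repeat a request. On each input, such an audit is a mixture of finitely many decision trees whose leaves are marked as alarms or not. Sensitivity imposes finitely many closed linear constraints on the mixture. So $\mathcal M$ is a product of polytopes, and it is convex and compact in the product topology. For $M\in\mathcal M$, let
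\[
f(M,P)=\PP_P[M\text{ raises an alarm}]+\frac{\eta\theta}K\,\E_P[\text{number of labels that }M\text{ requests}].
\]
This function is finite and affine in each argument. It is continuous in $M$ by dominated convergence, since $\E_P|J_X|<\infty$.

Fix $P\in\cP$, and let $M$ be the audit~\eqref{eq:audit} with $b=1-\eta$, reusing labels it has already seen. By Lemma~\ref{lem:dual}(b), $M\in\mathcal M$. Convexity of $g\mapsto e^{Kg}-1$ gives $\psi(g,b)\le g/b$. Parts (a) and (c) of that lemma therefore give
\[
f(M,P)\le\Big(\frac1{1-\eta}+\eta\Big)H(P)\le\frac{H(P)}{(1-\eta)^2}\le\rho\alpha.
\]
Fan's minimax theorem~\cite{fan} gives $\min_M\sup_Pf=\sup_P\min_Mf$ when $M$ ranges over a compact convex set, $P$ ranges over a convex set, and $f$ is real-valued, convex and lower semicontinuous in $M$, and concave in $P$. So a single $M\in\mathcal M$ has $f(M,P)\le\rho\alpha$ for all $P\in\cP$. Its alarm probability is at most $\rho\alpha$, and its expected number of labels is at most $\rho K\alpha/(\eta\theta)$.
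\end{proof}

\paragraph{Lower bound.}
Let $\Pi$ and $L>0$ be as in the definition of $\sL(\epsilon,\beta)$, and take $\theta=2\eta^2/L$. For each $P\in\cP$ we have $\varphi(x,o)\ge1-\beta$ whenever $o\notin C(x)$. So~\eqref{eq:transfer} gives $(1-\beta-\eta)H(P)\le\epsilon$. Since $(1-\eta)^3(1-\beta-\eta)\ge1-\beta-4\eta$, it follows that $H(P)\le(1-\eta)^3\alpha$. By Lemma~\ref{lem:minimax},
\[
\sA(\alpha)\le\frac{K\alpha}{\eta\theta}=\frac{\ln(2/\eta)}{2\eta^4}\,\alpha L.
\]
Taking the infimum over $L$ proves the lower bound.

\paragraph{Upper bound.}
Take an audit, with parameters $\rho$ and $c$, as in the definition of $\sA((1-\eta)\epsilon)$. Apply Theorem~\ref{thm:coverage} with $\delta=\beta$ and the least allowed $n$. The resulting semantics is $\epsilon$-valid. Under each $P\in\cP$, it returns $C$ with probability at least $1-\beta$, and its expected number of labels is at most $n\rho c\le10\ln(1/\beta)c/(\eta^2\epsilon)$. Taking the infimum over $c$ completes the proof. \qed

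\subsection{Probably Approximately Correct (PAC) Prediction Sets}
\label{app:pac}

A semantics is \emph{$(\epsilon,\delta)$-PAC} if, under every distribution, its miscoverage given its view exceeds $\epsilon$ with probability at most $\delta$. Define $\sL^{\mathrm{PAC}}(\epsilon,\delta)$ in the same way as $\sL(\epsilon,1/2)$, with this requirement in place of $\epsilon$-validity.

\begin{theorem}
In the setting of Theorem~\ref{thm:char}, let $\delta\in(0,1/4)$ and take instead $\alpha=\epsilon/(1-\eta)^3$. Then
\[
\frac{\eta^2\ln(1/(4\delta))}{2\ln(2/\eta)}\cdot\frac{\sA(\alpha)}\alpha
\ \le\ \sL^{\mathrm{PAC}}(\epsilon,\delta)\ \le\
\frac{10\ln(1/\delta)}{\eta^2}\cdot\frac{\sA((1-\eta)\epsilon)}\epsilon.
\]
\end{theorem}

\begin{proof}
For the lower bound, let $\Pi$ and $L>0$ be as in the definition, and take $\theta=\ln(1/(4\delta))/(2L)$. Suppose that $H(P)>\epsilon$ for some $P\in\cP$. Then $C$ has miscoverage above $\epsilon$ under the corresponding $Q$. The event that $\Pi(x)\subseteq C(x)$ for all $x$ therefore has probability at most $\delta$ under $Q$, while it has probability at least $1/2$ under $P$. By data processing, the relative entropy of the views is at least
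\[
\frac12\ln\frac1{4\delta(1-\delta)}>\theta L.
\]
This contradicts Lemma~\ref{lem:kl}. Hence $H(P)\le\epsilon=(1-\eta)^3\alpha$ for all $P\in\cP$, and Lemma~\ref{lem:minimax} gives the bound.

For the upper bound, take an audit as in the definition of $\sA((1-\eta)\epsilon)$. Let $n=\lceil8\ln(1/\delta)/(\eta^2\rho\epsilon)\rceil$ and $\mu=\rho\epsilon n$. Return $C$ if there are at most $(1-\eta/2)\mu$ alarms, and return $\cO$ otherwise. If $C$ has miscoverage above $\epsilon$, the expected number of alarms is at least $\mu$. By~\eqref{eq:chernoff}, $C$ is then returned with probability at most $\delta$, so the semantics is PAC. Under $P\in\cP$, the expected number of alarms is at most $(1-\eta)\mu$, so $C$ is returned with probability at least $1-\delta$. The labels are counted as in Appendix~\ref{app:char}.
\end{proof}

\subsection{Proofs for Section~\ref{sec:applications}}
\label{app:applications}

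\begin{proof}[Proof of Proposition~\ref{prop:fc}]
For the upper bound, select at most one query, choosing $j$ with probability $w_j(x)/F$. Raise an alarm if $y_j\ne\widehat y_j(x)$. By the constraints on $w(x)$, this audit has sensitivity $\rho=1/F$. Under any $P\in\cP$, its alarm probability is at most $\rho\alpha_0$, and its expected number of labels is $\rho\,\E\,\FC(X)$.

For the lower bound, note that $\cP$ contains the distribution with $Y=\widehat y(X)$. Take any audit of sensitivity $\rho$ whose alarm probability under this distribution is at most $\rho\alpha$. On $(x,\widehat y(x))$, let $a(x)$ be its alarm probability and let $q_j(x)$ be the probability that it requests $j$. With the same coins, its runs on $\widehat y(x)$ and on $y$ coincide unless the former requests a label on which they differ. So whenever $\gt(x,y)\notin C(x)$,
\[
\rho\le a(x)+\sum_{j:\,y_j\ne\widehat y_j(x)}q_j(x).
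\]
If $a(x)<\rho$, then $q(x)/(\rho-a(x))$ is feasible in the definition of $\FC(x)$. Hence
\[
\sum_jq_j(x)\ge(\rho-a(x))\FC(x)\ge\rho\,\FC(x)-a(x)F,
\]
and this also holds when $a(x)\ge\rho$. Taking expectations and dividing by $\rho$ proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:majority}]
(a) Use the audit of Section~\ref{sec:example}, sampling frames uniformly with replacement, with time limit $M=\lceil192/\epsilon\rceil$. Fix an example. Let $q$ be its fraction of wrongly predicted frames, and let $Z_k$ be the tally after $k$ steps, with $Z_0=0$.

If the predicted answer is wrong, then $q\ge1/4$. In that case $(1-q)\frac87+q(\frac78)^5<1$, so $(7/8)^{Z_k}$ is a nonnegative supermartingale. The tally therefore reaches $-6$ with probability at most $(7/8)^6<1/2$. So the audit has sensitivity $\rho=1/2$.

If $q\le1/8$, each step has mean $6q-1\le-1/4$. Let $\sigma\le M$ be the number of steps taken. Optional stopping gives $-6\le\E Z_\sigma\le-\E\sigma/4$, so $\E\sigma\le24$. An alarm requires $\sigma=M$, which has probability at most $24/M\le\epsilon/8$.

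Since $\PP[q>1/8]\le\epsilon/8$, the overall alarm probability is at most $\epsilon/4$. The expected number of labels per video is at most $24+M\epsilon/8\le49$. Now apply Theorem~\ref{thm:coverage} with $\eta=\rho=1/2$.

(b) Success requires $m=\lfloor\epsilon(n+1)\rfloor\ge1$, so $n+1\ge1/\epsilon$. The threshold must equal $\widehat\tau$ under every completion of the unrequested labels, and different examples can be completed independently. So at least $n+1-m\ge1/\epsilon-1$ examples have score at most $\widehat\tau$ under every completion. For each of them, $C_{\widehat\tau}(x)$ is a singleton, so the requested labels determine the majority. This takes at least $(T+1)/2$ labels.

(c) If $\epsilon_k(n+1)<1$, the prediction set of iteration $k$ is $\{0,1\}$. If this happens for $(T+1)/2$ iterations, the output set is either empty or contains both answers. Success therefore requires $\epsilon_k\ge1/(n+1)$ for at least $(T+1)/2$ values of $k\in\{1,\dots,T\}$. Summing over them gives the first bound. One of them has $k\ge(T+1)/2$, which gives the second.
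\end{proof}

\end{document}
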